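# STOCHASTIC APPROXIMATIONS THAT CONVERGE TO REPELLERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit sets of stochastic approximations are internally chain-recurrent for the averaged ordinary differential equation (ODE), and unbiased nondegenerate noise is expected to exclude the repelling ones. We test this expectation without assuming linear instability. For independent additive inputs and gains of order $n^{-\alpha}$, $1/2<\alpha<1$, we prove the following: a) The stochastic gradient algorithm avoids the strict local maxima of every $C^2$ function if and only if the covariance of the noise is a multiple of the identity. b) For every other covariance it can converge to the global maximum of a $C^k$ function with no other critical point, provided $\alpha<k/(2k-2)$. This threshold is sharp for $k=3$ and $k=4$. For $\alpha\le1/2$ the function can be $C^\infty$. We also construct a single $C^\infty$ vectorfield with a repeller that captures the algorithm for every nondegenerate covariance, even with the gain $A/n$, $A$ large.

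**Key words.** stochastic approximations, stochastic gradient, repellers, avoidance of traps, ratchet effect

**AMS subject classifications.** 62L20, 60J60, 34D05

**Introduction.** Consider the algorithm

$$w_{n+1}-w_n=\gamma_n\big(\overline H(w_n)+\xi_n\big) \tag{1}$$

in $\mathbf R^m$, with centered random inputs $\xi_n$ and decreasing gains $\gamma_n$, together with the ODE

$$\frac{dw}{dt}=\overline H(w). \tag{2}$$

Benaïm (1996) proved that the limit set of a bounded solution to (1) is connected and internally chain-recurrent for (2), whatever the dynamics of (2). He also showed that every such set is attained if the perturbations can be chosen at will. For random inputs that excite every direction, unstable sets should be excluded. Pemantle (2007) calls this the *stability heuristic*. Its standard rigorous form is the following:

> *If $D\overline H$ has an eigenvalue with positive real part at an equilibrium, then the algorithm converges to this equilibrium with probability zero.*

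This is due to Pemantle (1990) and Brandière and Duflo (1996). Extensions are given by Benaïm (1999, 2016), Tarrès (2000), Mertikopoulos et al. (2020), and Raimond and Tarrès (2023). Degenerate equilibria on the line are studied by Karatapanis (2018). In higher dimension these results need a linearly unstable direction or a sign condition on the vectorfield. To our knowledge, they leave open the simplest purely dynamical case of the heuristic:

> *Can an algorithm driven by unbiased nondegenerate noise converge to a repeller? In particular, can stochastic gradient descent converge to a strict local maximum?*

Convergence to maxima has been exhibited for constant gain and a noise that vanishes at the maximum (Ziyin et al. (2022)). Attraction by nonminimizing points has been exhibited for nondifferentiable functions (Li (2026), Li and Hu (2026)). Here the gradient is Lipschitz, the gain decreases, and the inputs may be independent and Gaussian.

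In §1 we show that the answer is yes, and that for gradient algorithms it depends on the covariance of the noise. The matching nonconvergence theorems are stated in §2, and consequences are drawn in §3. The proofs occupy §§4 and 5. In §6 we treat a nongradient system and the gain $A/n$.

## 1. Convergence toward a maximum

**Notation and definitions.** A *repeller* is a compact invariant set that is an attractor for the reversed flow. We write $L(\{w_n\})$ for the limit set, $\tau_n=\sum_{i<n}\gamma_i$, and $\mathcal F_n=\sigma(w_1,\xi_1,\dots,\xi_{n-1})$. A matrix is *scalar* if it is a multiple of the identity. The letters $c,C$ denote positive constants that may change from line to line. Until §6, unless stated otherwise,

$$\overline H=-\nabla V.$$

We use the following assumptions.

- A1) $\gamma_n=An^{-\alpha}$, with $A>0$ and $0<\alpha<1$.
- A2) The $\xi_n$ are independent, identically distributed, centered, and independent of $w_1$. Their covariance $\Sigma$ is positive definite, and $E(e^{c|\xi_1|})<\infty$ for some $c>0$.
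- A3) The law of $w_1$ or the law of $\xi_1$ has full support.

THEOREM 1.1. *Assume* A1–A3 *with $\alpha>1/2$. The following are equivalent.*

(a) *For every $C^2$ function $V$, the probability that $\{w_n\}$ converges to a strict local maximum of $V$ is zero.*

(b) *$\Sigma$ is scalar.*

*For Gaussian inputs and $1/3<\alpha\le1/2$, the same equivalence holds with $C^\infty$ in place of $C^2$.*

The failure of (a) can be produced at any nondegenerate local maximum of any smooth function. It also tolerates state-dependent noise, in the following sense.

- A2′) Whenever $w_n$ lies in some fixed neighborhood of $0$, one has $E(\xi_n|\mathcal F_n)=0$, $E(e^{c|\xi_n|}|\mathcal F_n)\le C$, and $\|E(\xi_n\xi_n^T|\mathcal F_n)-\Sigma\|\le\eta$.

THEOREM 1.2. *Let $\Sigma$ be positive definite and not scalar. Let $U$ be a $C^\infty$ function with a nondegenerate local maximum at $0$, and let $B$ be a neighborhood of $0$. Let either $k\ge2$ be an integer and $0<\alpha_0<k/(2k-2)$, or $k=\infty$ and $\alpha_0=1/2$. There exist $\eta>0$ and a $C^k$ function $V$ with the following properties.*

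(a) *$V=U$ outside $B$, the two functions have the same critical points, and $0$ is a strict local maximum of $V$.*

(b) *Under* A1 *with $\alpha\le\alpha_0$ and* A2′*, there are nonempty open sets $O_n$, defined for large $n$, such that on $\{w_n\in O_n\}$*

$$P\Big(\lim_{j\to\infty}w_j=0\ \text{ and }\ V(w_j)\le V(0)-\gamma_j\log^8j\ \text{ for all } j\ge n\ \Big|\ \mathcal F_n\Big)\ge1-o(1).$$

REMARK 1.3. The following picture motivates the proof but is not used in it. We dig a narrow winding valley that rises to the maximum. When $\Sigma$ is not scalar, the ratio of transverse to longitudinal noise depends on the direction of the valley. We widen the valley where this ratio is large and narrow it where the ratio is small. Each turn then pushes the process uphill, as in a heat engine. The walls are shaped so that the engine reverses wherever the noise is large for the valley. This keeps the process from running ahead to places where the walls are too low.

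Transport driven by two temperatures is the principle of Feynman's ratchet; see Magnasco and Stolovitzky (1998). Noise-induced drift along a valley is described by Katzenberger (1991) and, for stochastic gradients, by Li, Wang, and Arora (2022). Chaudhari and Soatto (2018) observed that anisotropic noise drives stochastic gradients out of equilibrium.

## 2. Nonconvergence without linear instability

For $\alpha>1/2$, the theorem of Robbins and Siegmund (1971) shows that, almost surely on the event that $\{w_n\}$ is bounded, $V(w_n)$ has a limit $V_\infty$ and

$$\sum_n\gamma_n|\nabla V(w_n)|^2<\infty. \tag{3}$$

With a scalar covariance, this limit cannot be approached from below on a set of measure zero.

THEOREM 2.1. *Assume* A1 *and* A2*, with $\alpha>1/2$ and $\Sigma$ scalar. Let $V$ be $C^2$, and let $Z\subset\mathbf R^m$ have Lebesgue measure zero. Almost surely on the event that $\{w_n\}$ is bounded:*

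(a) $\sup_{j\ge n}V(w_j)-V(w_n)=O(\gamma_n\log^2n)$.

(b) *If $L(\{w_n\})\subset Z$, then*

$$\sup_n\sum_{j=2}^n\Big(\frac1{\gamma_j}-\frac1{\gamma_{j-1}}\Big)\big(V(w_j)-V_\infty\big)=+\infty .$$

By Theorem 1.2, both assertions fail for every other covariance.

THEOREM 2.2. *Assume* A1, A2*, and one of the following.*

(i) *$\Sigma$ is scalar, $V$ is $C^2$, and $\alpha>1/2$.*

(ii) *$\Sigma$ is scalar, the inputs are Gaussian, $V$ is $C^3$, and $\alpha>1/3$.*

(iii) *$V$ is $C^k$ with $k\in\{3,4\}$, and $\alpha>k/(2k-2)$.*

*Let $Z$ be a set of local maxima of $V$ of Lebesgue measure zero. Then the event that $\{w_n\}$ is bounded and $L(\{w_n\})\subset Z$ has probability zero.*

REMARK 2.3. For a nonscalar covariance and $\alpha<1$, Theorems 1.2 and 2.2 give the following.

| Class of $V$ | A strict local maximum can be the limit | Strict local maxima are always avoided |
|---|---|---|
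| $C^2$ | every $\alpha$ | no $\alpha$ |
| $C^3$ | $\alpha<3/4$ | $\alpha>3/4$ |
| $C^4$ | $\alpha<2/3$ | $\alpha>2/3$ |
| $C^\infty$ | $\alpha\le1/2$ | $\alpha>2/3$ |

We do not settle the boundary exponents for $k=3,4$, or the sharpness of $k/(2k-2)$ for $k\ge5$.

## 3. Applications

*Proof of Theorem* 1.1. Strict local maxima form a countable set, so (b) implies (a) by Theorem 2.2.

If $\Sigma$ is not scalar, apply Theorem 1.2 to $U(w)=-|w|^2$. The only critical point of $V$ is then its global maximum. It remains to check that $P(w_n\in O_n)>0$. This is clear if $\xi_1$ has full support. Otherwise, fix $\xi^*$ in the support of $\xi_1$. Each map $w\mapsto w+\gamma_j(-\nabla V(w)+\xi^*)$ is a bounded continuous perturbation of a linear isomorphism, so it is onto by Brouwer's theorem. Some initial point is therefore carried into $O_n$ by the inputs $\xi^*,\dots,\xi^*$. Continuity and A3 conclude the proof. □

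**Finite training sets.** Inputs with finitely many values correspond to sampling one of the losses $V(w)-\langle\xi^{(i)},w\rangle$ at each step.

EXAMPLE 3.1. Take $m=2$, three equally likely samples, $1/2<\alpha<1$, and a Gaussian $w_1$. If the $\xi^{(i)}$ are the vertices of a centered equilateral triangle, the strict local maxima of every $C^2$ function are avoided. If they are $(2,0)$, $(-1,1)$, $(-1,-1)$, there is a $C^2$ function for which the algorithm converges to the global maximum with positive probability.

**Preconditioned algorithms.** Let $M$ be positive definite, and consider $w_{n+1}-w_n=\gamma_nM(-\nabla V(w_n)+\xi_n)$.

COROLLARY 3.2. *Under* A1–A3 *with $\alpha>1/2$, this algorithm almost surely avoids the strict local maxima of every $C^2$ function if and only if $M$ is proportional to $\Sigma^{-1}$.*

*Proof.* The sequence $M^{-1/2}w_n$ is a stochastic gradient algorithm with covariance $M^{1/2}\Sigma M^{1/2}$. □

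**Sources.** Outside the class of gradients, no covariance is safe.

COROLLARY 3.3. *Assume* A1–A3 *and $m\ge2$. There is a $C^1$ vectorfield, of class $C^\infty$ if $\alpha\le1/2$, such that every solution to* (2) *tends to $0$ as $t\to-\infty$, every nonzero solution tends to infinity as $t\to+\infty$, and $P(w_n\to0)>0$.*

*Proof.* Choose an invertible $S$ such that $S\Sigma S^T$ is not scalar. Take $V$ as in the proof of Theorem 1.1 for this covariance, and set $\overline H(w)=-S^{-1}\nabla V(Sw)$. □

## 4. Proof of Theorem 1.2

Write $\Lambda=\Lambda_n=\log n$. We use a drift estimate in the manner of Hajek (1982).

LEMMA 4.1. *Let $\{Y_n\}_{n\ge n_0}$ be adapted, with $Y_{n_0}\le1$, and let $T$ be a stopping time. Suppose that for $n_0\le n<T$:*

(i) *$Y_n\le1/2$ implies $Y_{n+1}\le1$;*

(ii) *$1/2<Y_n\le2$ implies, for some $\mathcal F_n$-measurable $J_n$,*

$$|Y_{n+1}-Y_n|\le J_n\le\Lambda_n^{-2},\qquad E(Y_{n+1}-Y_n|\mathcal F_n)\le-\Lambda_n^2J_n^2 .$$

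*Then $P(Y_n>2\text{ for some }n\le T)\le\sum_{n\ge n_0}e^{-\Lambda_n^2}$.*

*Proof.* The first passage above $2$ ends a stay in $(1/2,2]$ that began at a time $n$ with $Y_n\le1$. During such a stay $\exp(\Lambda_n^2Y_j)$ is a supermartingale, because $e^t\le1+t+t^2$ for $|t|\le1$. Apply the maximal inequality and sum over $n$. □

**The scales.** If $k<\infty$, put $h(x)=x^N$ with $N=k+(7k+3)\delta$. Choose $\delta\in(0,1/100)$ so small that

$$\frac{2\alpha_0}{N+\delta}>2\alpha_0-1. \tag{4}$$

If $k=\infty$, put $h(x)=e^{-1/x}$ and $\delta=10$. For small $x>0$ define

$$K=x^{-\delta},\qquad r=xK^{-5},\qquad \ell=xK^{-7},\qquad a=h/\ell^2,\qquad D=hK^2 .$$

At distance $x$ from the maximum, the valley will have wavelength of order $r$, width of order $\ell K=r/K$, stiffness of order $a$, and depth $D$. Each of these functions $f$ satisfies $|f^{(j)}|\le C_jf\,(K^4r)^{-j}$. Moreover, $a\to0$ as $x\to0$.

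**The valley.** Let $v_1,v_2$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\sigma_1\ne\sigma_2$. Assume $U(0)=0$ and put $S=-D^2U(0)$. Choose $\nu>0$ such that $\langle Sv_1,v_1+tv_2\rangle>0$ for $|t|\le\nu$. Let $\theta'(x)=1/r(x)$ and

$$\Gamma(x)=xv_1+\nu r(x)\sin\theta(x)\,v_2 .$$

Then $\Gamma'=v_1+\nu\cos\theta\,v_2+o(1)$ and $|\Gamma^{(j)}|\le C_jr^{1-j}$ for $j\ge1$. After rescaling by $r$, the curve is a graph with bounded derivatives. It therefore has a tubular neighborhood with coordinates

$$w=\Gamma(x)+z,\qquad z\perp\Gamma'(x),\qquad |z|<c_0r(x).$$

We regard $x$ and $u=|z|^2$ as functions of $w$. Their derivatives of order $j\ge1$ are $O(r^{1-j})$ and $O(r^{2-j})$, respectively.

Let $\mathbf t$ be the unit tangent and $\partial=|\Gamma'|^{-1}d/dx$ the derivative in arclength. For any function $G$ of $x$,

$$\nabla G=\frac{\partial G}{1-\langle z,\partial\mathbf t\rangle}\,\mathbf t,\qquad\nabla u=2z .$$

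These two gradients are orthogonal. Put $q=\langle\Sigma\mathbf t,\mathbf t\rangle$. Differentiating once more gives, on the curve,

$$\operatorname{tr}(\Sigma D^2G)=\partial(q\,\partial G),\qquad \operatorname{tr}(\Sigma D^2u)=2(\operatorname{tr}\Sigma-q). \tag{5}$$

We have $q=Q(\theta)+o(1)$ and $r\,dq/dx=Q'(\theta)+o(1)$, where

$$Q(\theta)=\frac{\sigma_1+\sigma_2\nu^2\cos^2\theta}{1+\nu^2\cos^2\theta}.$$

Since $\sigma_1\neq\sigma_2$, the periodic function $R=(\operatorname{tr}\Sigma-Q)/(2Q)$ is not constant.

Fix a smooth $\omega$ equal to $-1$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $b(\theta)=\nu_1R'(\theta)$, with $\nu_1>0$ so small that $|b(\theta)\,t\omega'(t)|\le1/2$ for all $\theta,t$. The profile of the walls is

$$W(x,u)=\tfrac12\,a\,u\exp\big(b(\theta)\,\omega(u/\ell^2)\big).$$

It satisfies

$$ca\le W_u\le Ca,\qquad |W_x|\le Cau/r. \tag{6}$$

With $W_\pm=\frac12ae^{\pm b}u$, we have $W=W_-$ for $u\le\ell^2$ and $W=W_+$ for $u\ge2\ell^2$.

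**Definition of $V$ and proof of (a).** Fix a small $x_0$. Near $0$ put $V_0=-\varphi(-U)$, where $\varphi$ is smooth, $\varphi'>0$ on $(0,\infty)$, $\varphi(t)=e^{-1/t}$ near $0$, and $\varphi(t)=t$ for $t\ge t_0$. For $t_0$ small, $V_0$ extends by $U$ outside the ball of radius $x_0/2$.

Let $\psi\ge0$ be smooth, with $\psi(t)=1-t$ on $[0,1/2]$ and $\psi=0$ on $[1,\infty)$. Let $\tilde D(x)=D(x)\chi(x/x_0)$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$V=V_0-\tilde D(x)\,\psi(W/D).$$

The last term is supported in $|z|\le Cr/K$ and is extended by zero. Its derivatives of order $j$ are $O(D\ell^{-j})$. They tend to zero with $x$ for every finite $j\le k$, so $V$ is $C^k$. Also $V\le V_0<0$ in a punctured neighborhood of $0$.

Consider a nonzero point in the support of the last term. By (6), there is a vector $v=\nabla x/|\nabla x|^2+\lambda z$, with $\lambda=O(1/r)$, along which $W/D$ has derivative zero. It satisfies $\langle\nabla x,v\rangle=1$ and $v=\Gamma'(x)+O(1/K)$. Since $w=xv_1+o(x)$, the choice of $\nu$ gives $\langle\nabla U,v\rangle\le-cx$. Hence

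$$\langle\nabla V,v\rangle\le-cx\,\varphi'(-U)-\tilde D'(x)\,\psi(W/D).$$

For $x\le x_0$ we have $\tilde D'>0$. For $x_0\le x\le2x_0$ we have $\varphi'=1$ and $|\tilde D'|\le CDK/x=o(x)$. The right side is negative in both cases, so no critical point has been created. This proves (a).

**A moving region.** Let $\bar b>0$ be the mean of $bR'=\nu_1R'^2$ over a period. Let $\phi$ be a periodic primitive of $\bar b-bR'$. The positive periodic functions $p_\pm=\exp(\pm(Rb+\phi))$ satisfy

$$p_\pm'\mp Rb'p_\pm=\pm\bar b\,p_\pm . \tag{7}$$

Define increasing functions $G_\pm(x)$ by $\partial G_\pm=p_\pm(\theta)/Q(\theta)$, and put

$$F_\pm=G_\pm+\kappa_\pm u,\qquad\kappa_\pm=\mp\tfrac14\,\partial b\;\partial G_\pm .$$

Then $c\le G_\pm'\le C$, and the derivatives of $F_\pm$ of order $j\ge1$ are $O(r^{1-j})$. For $|z|\le r/K$ we have $F_\pm=G_\pm+O(r/K^2)$.

For large $n$, define $x_n^-<x_n^+$ by

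$$(hK)(x_n^-)=\gamma_n=(h/K)(x_n^+),$$

and put $\rho_n^\pm=(Kr)(x_n^\pm)$. The logarithmic derivatives of $hK$ and $h/K$ are at least $c/x$. Consequently $x_n^\pm$ and $\rho_n^\pm$ change by a factor $1+O(1/n)$ at each step. Set

$$Y_n^0=\frac{au}{\gamma_n\Lambda^7},\qquad Y_n^1=\frac{F_--G_-(x_n^+)}{\rho_n^+},\qquad Y_n^2=\frac{G_+(x_n^-)-F_+}{\rho_n^-}.$$

Let $\mathcal D_n$ be the set where $x<x_0$, $|z|<r/K$, and these three functions are at most $2$. Let $O_n$ be the open subset where they are less than $1$. It contains $\Gamma(x_n^+)$.

We write $\gamma=\gamma_n$. All estimates below are uniform on $\mathcal D_n$ as $n\to\infty$. On this set

$$x_n^--C\rho_n^-\le x\le x_n^++C\rho_n^+ .$$

The scales vary by a factor $1+o(1)$ over a distance $CKr$. It follows that

$$\frac h{2K}\le\gamma\le2hK,\qquad K\ge c\Lambda^{10},\qquad\gamma\le rK^{-10},\qquad xr=o(n\gamma^2). \tag{8}$$

For $k<\infty$, the last relation follows from $x\le C\gamma^{1/(N+\delta)}$ and (4). For $k=\infty$, it follows from $n\gamma^2\ge A^2$; in this case $x$ is of order $1/\Lambda$.

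The inequality $Y^0_n\le2$ gives $u\le4\ell^2K\Lambda^7$. Thus $|z|=o(r/K)$ and $W=o(D)$. On $\mathcal D_n$ we therefore have

$$V=V_0-D+W,\qquad|\nabla(V_0-D)|\le\frac{C\gamma}{Kr},\qquad V\le-\frac D2\le-\gamma\Lambda^8. \tag{9}$$

Start from $w_{n_0}\in O_{n_0}$, and let $T$ be the first $n\ge n_0$ with $w_n\notin\mathcal D_n$. With probability $1-o(1)$, we have $|\xi_n|\le\Lambda_n^2$ for $n_0\le n<T$. At the first failure of this bound, replace $\xi_n$ by zero and stop. This changes the conditional moments by less than any power of $1/n$, and we omit these errors.

Steps now have length at most $2\gamma\Lambda^2=o(r/K)$. The process can therefore leave $\mathcal D_n$ only by making one of the $Y_n^i(w_n)$ exceed $2$. We check that Lemma 4.1 applies to each of them.

**Transverse motion.** Put $d=(\gamma\Lambda^7/a)^{1/2}$, so that $Y_n^0=u/d^2$. We have $\gamma\Lambda^2=o(d)$ and $d=o(r)$, which gives condition (i).

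Suppose $1/2<Y_n^0\le2$. The increment of $Y^0$ is bounded by

$$J=C\gamma\Lambda^2/d=C(\gamma a)^{1/2}\Lambda^{-3/2}.$$

By (6) and (9),

$$\langle\nabla V,\nabla(au)\rangle\ge ca^2u-Ca^2u^2/r^2-Ca\gamma d/r\ge ca\gamma\Lambda^7 .$$

The second derivatives of $au$ are $O(a)$, so they contribute $O(\gamma a\Lambda^{-7})$ to the mean increment of $Y^0$. The dependence on $n$ contributes $O(1/n)$, which is $o(\gamma^2/r^2)=o(\gamma a)$ by (8). The mean increment is thus at most $-c\gamma a\le-\Lambda^2J^2$. This is condition (ii).

**Longitudinal motion.**

LEMMA 4.2. *If $\eta$ is small and $n$ is large, then for $w_n\in\mathcal D_n$:*

(a) *$Y_n^1>1/2$ implies $E(F_-(w_{n+1})-F_-(w_n)|\mathcal F_n)\le-c\gamma^2/r$;*

(b) *$Y_n^2>1/2$ implies $E(F_+(w_{n+1})-F_+(w_n)|\mathcal F_n)\ge c\gamma^2/r$.*

*Proof.* By Taylor's formula, A2′, (8), and (9), the mean increment of $F_\pm$ is

$$-\gamma\langle\nabla W,\nabla F_\pm\rangle+\frac{\gamma^2}2\operatorname{tr}(\Sigma D^2F_\pm)+\frac{\gamma^2}r\big(O(\eta)+o(1)\big). \tag{10}$$

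Replacing $w_n$ by $\Gamma(x)$ in the trace costs $O(1/(Kr))$. So (5) and (7) give

$$\operatorname{tr}(\Sigma D^2F_\pm)=\frac{p_\pm'\mp Rb'p_\pm+o(1)}{r|\Gamma'|}=\frac{\pm\bar b\,p_\pm+o(1)}{r|\Gamma'|}.$$

It remains to show that the first term of (10) is $o(\gamma^2/r)$. Since $\nabla x\perp z$,

$$\langle\nabla W_\pm,\nabla F_\pm\rangle=ae^{\pm b}u\Big(\pm\tfrac12\,\partial b\;\partial G_\pm+2\kappa_\pm+O\big(1/(Kr)\big)\Big).$$

The first two terms in the parentheses cancel. What remains is $O(\gamma\Lambda^7/(Kr))=o(\gamma/r)$.

In case (a), $|x-x_n^+|\le C\rho_n^+$, so $h\sim K\gamma$. Then $u/\ell^2=au/h\le C\Lambda^7/K<1$, and $W=W_-$ near $w_n$.

In case (b), $|x-x_n^-|\le C\rho_n^-$, so $h\sim\gamma/K$. Either $W=W_+$ near $w_n$, or $u\le2\ell^2$. In the latter case (6) gives directly

$$|\langle\nabla W,\nabla F_+\rangle|\le Cau/r\le Ch/r=o(\gamma/r).\qquad\square$$

In one step the numerators of $Y^1$ and $Y^2$ change by $O(\gamma\Lambda^2+x_n^\pm/n)=o(\rho_n^\pm)$. This gives condition (i) of Lemma 4.1.

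Suppose that $Y^1_n$ or $Y^2_n$ lies in $(1/2,2]$, and write $\rho\sim Kr$ for its denominator. The dependence on $n$ contributes $O(x/(n\rho))$ to the increment, which is $o(\gamma^2/(r\rho))$ by (8). The increment is bounded by $J=C\gamma\Lambda^2/\rho\le\Lambda^{-2}$. By Lemma 4.2, its mean is at most

$$-\frac{c\gamma^2}{r\rho}\le-\frac{cK\gamma^2}{\rho^2}\le-\Lambda^2J^2 .$$

This is condition (ii).

Lemma 4.1 now shows that $T=\infty$ with probability $1-o(1)$ as $n_0\to\infty$. The sets $\mathcal D_n$ shrink to $0$, and (9) gives the bound on $V(w_n)$. □

## 5. Proof of Theorems 2.1 and 2.2

It suffices to work on the event that $\{w_n\}$ stays in a given ball. We modify $V$ outside a larger ball so that it becomes periodic, and integrate over the corresponding torus. We write $|O|$ for the Lebesgue measure of a set $O$.

Let $\gamma(t)=\gamma_n$ on $[\tau_n,\tau_{n+1})$, and consider the diffusion

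$$dX=-\nabla V(X)\,dt+\sqrt{\gamma(t)}\,\Sigma^{1/2}dB,\qquad X(0)=w_1. \tag{11}$$

Put $X_n=X(\tau_n)$.

LEMMA 5.1. *Assume* A1 *and* A2*. Suppose that $V$ is $C^2$ and $\alpha>1/2$, or that $V$ is $C^3$, the inputs are Gaussian, and $\alpha>1/3$. On an extension of the probability space there is a process $Y$, with law absolutely continuous with respect to that of $X$, such that $Y(\tau_n)-w_n\to0$ almost surely. In the first case $Y(\tau_n)-w_n=O(\gamma_n\log^2n)$.*

*Proof.* We absorb the approximation errors into a Girsanov drift, as in the asymptotic couplings of Hairer (2002). Cut time into blocks $[t_i,t_{i+1}]$, with $t_i=\tau_{n_i}$ and lengths between $1$ and $1+A$.

We use the following result of Zaitsev (1998). Under A2, for every $N$ one can couple $\xi_1,\dots,\xi_N$ with independent centered Gaussian vectors $g_j$ of covariance $\Sigma$ so that

$$E\exp\Big(c\max_{l\le N}\Big|\sum_{j\le l}(\xi_j-g_j)\Big|\Big)\le(2N)^C .$$

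Apply it independently in each block. For Gaussian inputs take $g_j=\xi_j$. Add independent Brownian bridges to obtain a Brownian motion $B$ with $\Sigma^{1/2}(B(\tau_{n+1})-B(\tau_n))=\sqrt{\gamma_n}\,g_n$. It remains a Brownian motion if the inputs of each block are revealed at the end of that block.

Let $X^i$ solve the equation in (11) on the $i$th block, starting from $w_{n_i}$. Let $d_i$ be the maximum of $|X^i(\tau_n)-w_n|$ over the block. We claim that

$$\sum_i d_i^2/\gamma_{n_i}<\infty\quad\text{almost surely.} \tag{12}$$

Consider the first case. By the Borel–Cantelli lemma and summation by parts, the partial sums of $\gamma_j(\xi_j-g_j)$ in a block are $O(\gamma_{n_i}\log^2n_i)$. The oscillation of $X^i$ over one step satisfies the same bound. Gronwall's inequality gives $d_i=O(\gamma_{n_i}\log^2n_i)$. Then (12) follows from $\sum_n\gamma_n^2\log^4n<\infty$.

In the second case, put $\gamma=\gamma_{n_i}$ and $m_i=E|\nabla V(w_{n_i})|^2$. Over the block, both processes stay within $O(\sqrt\gamma)$ in mean square of the solution to (2) from $w_{n_i}$. Along that solution $|\nabla V|$ varies by a bounded factor. The error of one Euler step is

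$$\int_{\tau_n}^{\tau_{n+1}}(\tau_{n+1}-t)\,d\big(\nabla V(X^i(t))\big).$$

The integrator has drift $O(|\nabla V|+\gamma)$ and diffusion coefficient $O(\sqrt\gamma)$. The inequalities of Doob and Gronwall give $E(d_i^2)\le C\gamma^2(m_i+\gamma)$. Taylor's formula gives

$$EV(w_{n_{i+1}})\le EV(w_{n_i})-cm_i+C\gamma .$$

Multiply by $\gamma_{n_i}$ and sum by parts. Since $V$ is bounded and $\sum_i\gamma_{n_i}^2\le C\sum_n\gamma_n^3<\infty$, we get $\sum_i\gamma_{n_i}m_i<\infty$. This proves (12).

Now let $e_i=X^{i-1}(t_i)-w_{n_i}$, with $e_i=0$ for the first block, and define

$$Y(t)=X^i(t)+\frac{t_{i+1}-t}{t_{i+1}-t_i}\,e_i,\qquad t_i\le t\le t_{i+1}.$$

This process is continuous and adapted. It solves (11) with an additional drift $\beta(t)$, where $|\beta(t)|\le Cd_{i-1}$ on the $i$th block. By (12), $\int_0^\infty|\beta|^2/\gamma\,dt<\infty$ almost surely.

Switch off the additional drift when this integral reaches $M$. By Girsanov's theorem, the resulting process has a law equivalent to that of $X$ on the whole time axis. It coincides with $Y$ with probability tending to one as $M\to\infty$. □

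**Scalar covariance.** Let $\Sigma=\sigma^2I$ and $\beta_n=2/(\sigma^2\gamma_n)$. Define

$$S_n=\sum_{j=2}^{n-1}\beta_j\big(V(X_{j+1})-V(X_j)\big).$$

The transition from $X_j$ to $X_{j+1}$ preserves the measure $e^{-\beta_jV}dx$. By induction, for $2\le n\le j$ and $f\ge0$,

$$\int E\big(e^{S_j-S_n}f(X_j)\,\big|\,X_n=x\big)\,dx=\int f\,dx. \tag{13}$$

This is a form of the identity of Jarzynski (1997). Summation by parts gives, for $l>n$,

$$\beta_n\big(V(X_l)-V(X_n)\big)=\sum_{j=n+1}^lp_j(S_j-S_n), \tag{14}$$

where $p_j=(\gamma_{j-1}-\gamma_j)/\gamma_n$ for $j<l$ and $p_l=\gamma_{l-1}/\gamma_n$. These weights are positive and sum to one.

Girsanov's theorem on a single step and the Cauchy–Schwarz inequality also give

$$Ef(X_n)\le C\gamma_n^{-m/2}\Big(\int f^2dx\Big)^{1/2},\qquad n\ge2. \tag{15}$$

LEMMA 5.2. *Let $\Sigma$ be scalar and $|Z|=0$. Almost surely:*

(a) $\sup_{l\ge n}V(X_l)-V(X_n)=O(\gamma_n\log n)$;

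(b) *if $V(X_n)\to V_\infty$ and $L(\{X_n\})\subset Z$, then the sums*

$$I_n=\sum_{j=3}^n(\beta_j-\beta_{j-1})\big(V(X_j)-V_\infty\big)$$

*are not bounded above.*

*Proof.* By (13), (15), and Markov's inequality,

$$P(S_j-S_n>M\log j)\le C\gamma_n^{-m/2}j^{-M/2}.$$

For large $M$ this is summable over all pairs $n<j$. Assertion (a) follows from the Borel–Cantelli lemma and (14).

For (b), let $O\supset Z$ be open. By (14), Jensen's inequality, and (13),

$$\int E\Big(e^{S_n+\beta_n(V(X_l)-V(X_n))}\,1_{\{X_j\in O,\ n<j\le l\}}\ \Big|\ X_2=x\Big)dx\le|O|. \tag{16}$$

If $V(X_l)\to V_\infty$, the exponent tends to $\beta_2(V_\infty-V(X_2))-I_n$. Consider the event that $V(X_l)$ converges, that $\sup_jI_j\le M$, and that $X_j\in O$ for all $j>n$. By Fatou's lemma, its conditional probability given $X_2=x$ has integral at most $Ce^M|O|$.

Let $n\to\infty$, then $|O|\to0$, and then $M\to\infty$. This proves (b) for almost every value of $X_2$. That suffices, because $X_2$ has a density by (15). □

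*Proof of Theorem* 2.1. By Lemma 5.1, the conclusions of Lemma 5.2 hold for $Y$, and $Y(\tau_n)-w_n=O(\gamma_n\log^2n)$. This gives (a). For (b), observe that

$$(\beta_j-\beta_{j-1})\,|V(Y(\tau_j))-V(w_j)|=O\Big(\frac{|\nabla V(w_j)|\log^2j+\gamma_j\log^4j}{j}\Big).$$

The right side is summable, by (3), the Cauchy–Schwarz inequality, and $\alpha<1$. □

*Proof of Theorem* 2.2. By Lemma 5.1 it suffices to treat $X$. Suppose that its limit set $L$ lies in $Z$. The values of $V$ at local maxima form a countable set, and $L$ is connected. So $V$ has a constant value $V_\infty$ on $L$, and $v=V_\infty-V$ is nonnegative near $L$. In cases (i) and (ii) the sums $I_n$ are then bounded above, and Lemma 5.2(b) concludes the proof.

Consider case (iii), and put $\vartheta=1-2/k$. For $w$ near $L$, a unit vector $e$, and small $s$,

$$0\le v(w+se)+v(w-se)\le2v(w)-s^2D^2V(w)(e,e)+Cs^k .$$

Taking $s=v(w)^{1/k}$, or $s\to0$ if $v(w)=0$, gives an inequality of Glaeser type:

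$$D^2V(w)\le Cv(w)^\vartheta I. \tag{17}$$

The martingale part $N$ of $V(X)$ satisfies $d\langle N\rangle\le C\gamma(t)|\nabla V|^2dt$. By the exponential martingale inequality and the Borel–Cantelli lemma, for large $n$,

$$\sup_{t\ge\tau_n}\Big(N(t)-N(\tau_n)-\int_{\tau_n}^t|\nabla V(X)|^2ds\Big)\le C\gamma_n\log n .$$

The oscillation of $X$ over the $n$th step is also $O(\gamma_n\log n)$.

Let $\bar v_n=\sup_{t\ge\tau_n}v(X(t))$. Apply Itô's formula from $\tau_j$ to infinity, for each $j\ge n$, and use (17). This yields

$$\bar v_n\le C\,\bar v_n^{\,\vartheta}\,n^{1-2\alpha}+C\gamma_n\log n .$$

The hypothesis on $\alpha$ is equivalent to $(2\alpha-1)k/2>\alpha$, so $\bar v_n=O(\gamma_n\log n)$. It is also equivalent to $\alpha(1+\vartheta)>1$. A second use of (17) therefore gives

$$\mathcal I=\int_0^\infty\max\big(\Delta V(X(t)),0\big)\,dt<\infty .$$

For each Brownian path, the map $X_2\mapsto X_n$ is a diffeomorphism of the torus with Jacobian $\exp(-\int_{\tau_2}^{\tau_n}\Delta V(X)\,dt)$. Hence, for open $O\supset Z$, the values of $X_2$ for which $\mathcal I\le M$ and $X_j\in O$ for all $j\ge n$ lie in a set of measure at most $e^M|O|$. We conclude as in Lemma 5.2(b). □

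## 6. A smooth repeller and the gain $A/n$

For $\gamma_n=A/n$ with $A$ small, the shadowing theorem of Benaïm (1996, §5) makes the algorithm asymptotic to a solution to (2). For large $A$, the algorithm can approach a set that every nearby solution outside it leaves.

THEOREM 6.1. *There is a bounded $C^\infty$ vectorfield $\overline H$ on $\mathbf R^3$ with a repeller $\mathcal R$ of Lebesgue measure zero that has the following property. Assume* A2 *and* A3*, and let $\gamma_n=An^{-\alpha}$. If $0<\alpha<1$, or if $\alpha=1$ and $A$ exceeds a constant depending on the law of $\xi_1$, then $P(\operatorname{dist}(w_n,\mathcal R)\to0)>0$.*

*Proof.* We combine two known effects. Solutions near an attracting figure eight make ever longer stops at the saddle, while noise limits the length of these stops (Kifer (1981)).

*Step* 1: *A planar flow.* Let $f(y)=\frac12y_2^2-\frac12y_1^2+\frac14y_1^4$, whose zero set is a figure eight. Near $0$, choose coordinates with $f=\zeta\zeta'$. A partition of unity gives a smooth vectorfield $\mathcal E$ on $\{f>-1/4\}$ that satisfies $\langle\nabla f,\mathcal E\rangle=f$ and equals $\frac12(\zeta\partial_\zeta+\zeta'\partial_{\zeta'})$ near $0$.

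Choose a smooth $\chi$ that equals $1$ on $[-1/8,1/8]$ and vanishes on $(-\infty,-1/5]\cup[1/5,1]$. Take it nonnegative on $(-\infty,1]$ and negative on $(1,\infty)$. On $\{f\le2\}$ put

$$G=(\partial_2f,-\partial_1f)-\chi(f)\,\mathcal E,$$

and extend $G$ with compact support. Along its flow in $\{f\le2\}$ we have $\dot f=-\chi(f)f$.

The origin is a saddle with eigenvalues $1/2$ and $-3/2$. After exchanging $\zeta$ and $\zeta'$ if necessary, $\dot\zeta=\lambda\zeta$ with $1/4\le\lambda\le1$ on a small coordinate box $\mathcal B$. Let $g:\mathbf R^2\to[0,1]$ be smooth and supported in $\{|f|\le1/8\}$. Take $g=0$ on a smaller box $\mathcal B_0$, and $g=1$ on a neighborhood of the closure of $\{|f|\le1/16\}\setminus\mathcal B$.

A solution starting in $\{|f|\le1/8\}$ stays there and has $|f|\le e^{-t}$. After a bounded time, its excursions outside $\mathcal B_0$ have bounded duration. If it enters $\mathcal B_0$ at time $t$, then $|\zeta|\le Ce^{-t}$, so it remains there for a time at least $t-C$. The entrance times thus grow geometrically. Every solution in $\{f\le2\}$ therefore satisfies

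$$\int_s^{s+t}g(y)\le C_0\log(2+t). \tag{18}$$

*Step* 2: *The repeller.* Put $\mu=1/(2C_0)$ and define $\overline H$ by

$$\dot y=G(y),\qquad\dot x=x^3\big(e^{-\mu/(2x^2)}-g(y)\big)\quad\text{for }|x|\le1,$$

cutting off the second equation for $|x|>1$. In reversed time, $p=e^{\mu/(2x^2)}$ solves $\dot p=\mu-\mu gp$. By (18),

$$p(t)\ge\frac{p(0)+\mu t}{\sqrt{2+t}}.$$

Hence $\mathcal R=\{f\le1\}\times\{0\}$ attracts a neighborhood of itself uniformly under the reversed flow.

*Step* 3: *The stops of the algorithm are short.* Write $w_n=(y_n,x_n)$. Start at a large time $n_0$ with $|f(y_{n_0})|<1/32$, and truncate the inputs as in §4. Let $M$ be a constant, chosen below. By Azuma's inequality, with probability $1-o(1)$,

$$\Big|\sum_{j=n}^{l-1}\gamma_j\xi_j\Big|\le\gamma_n^{1/3}\quad\text{whenever } n\ge n_0\text{ and }0\le\tau_l-\tau_n\le M\log n+2. \t{}$$

Call this event $\Omega_0$. On $\Omega_0$, Gronwall's inequality over unit time intervals keeps $y_n$ in $\{|f|\le1/16\}$.

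In $\mathcal B$, the increment of $\zeta$ has conditional mean $\gamma_n\lambda\zeta+O(\gamma_n^2)$. Its conditional second moment lies between $q_0\gamma_n^2$ and $q_1\gamma_n^2$, where $q_0,q_1>0$ do not depend on the gain. Put

$$\Psi_n=(8q_1\gamma_n+\zeta^2)^{-1/2},\qquad s=\zeta^2\Psi_n^2\in[0,1).$$

By Taylor's formula, when $y_n\in\mathcal B$,

$$\frac{E(\Psi_{n+1}(y_{n+1})|\mathcal F_n)}{\Psi_n(y_n)}\le1+\frac1n-\gamma_n\Big(\frac s8+\frac{q_0(1-s)^2}{16q_1}+o(1)\Big)\le1-c\gamma_n,$$

provided that $\alpha<1$ or $A$ is large. Here $c$ does not depend on $A$.

On $\mathcal B$ we have $c\le\Psi_n\le C\gamma_n^{-1/2}$. The probability of remaining in $\mathcal B$ from $\tau_n$ to $\tau_n+M\log n$ is therefore at most $C\gamma_n^{-1/2}n^{-cM}$. Choose $M$, independently of $A$, so that this is summable.

Cut time into blocks $[t_i,t_{i+1}]$, with $t_i=\tau_{n_i}$ and lengths between $M\log n_i+1$ and $M\log n_i+2$. With probability $1-o(1)$, in every block $y_n$ is outside $\mathcal B$ at some time at least one unit before the end. On $\Omega_0$ it then spends a fixed amount of time where $g=1$. Thus

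$$\sum_{n_i\le j<n_{i+1}}\gamma_jg(y_j)\ge c_1\quad\text{for every } i, \tag{19}$$

with $c_1>0$ independent of the gain.

*Step* 4: *Convergence.* Put $\bar x_i=(\mu/(6\log t_i))^{1/2}$, and suppose that $|x_{n_i}|\le\bar x_i$. Let $\tilde x_j$ be $x_j$ minus the noise accumulated since time $n_i$, so that $|\tilde x_j-x_j|\le\gamma_{n_i}^{1/3}$ on $\Omega_0$. As long as $|x_j|\le1.1\,\bar x_i$,

$$|\tilde x_{j+1}|\le|\tilde x_j|-\gamma_jg(y_j)|\tilde x_j|^3+C\gamma_j\big(\gamma_{n_i}^{1/3}+t_i^{-2}\big).$$

The last terms add up to $o(\bar x_i^3)$ over the block, so the inequality holds throughout the block. Either $|\tilde x_j|$ falls below $\bar x_i/2$, or by (19) the middle terms remove at least $c_1\bar x_i^3/8$. In both cases

$$|x_{n_{i+1}}|\le\bar x_i-c_1\bar x_i^3/9 .$$

On the other hand,

$$\bar x_i-\bar x_{i+1}\le\frac3\mu\,\bar x_i^3\,\frac{t_{i+1}-t_i}{t_i}.$$

The last ratio tends to $0$ if $\alpha<1$, and to $M/A$ if $\alpha=1$. For $\alpha<1$, or for $A$ large, we obtain $|x_{n_{i+1}}|\le\bar x_{i+1}$.

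By induction, $\operatorname{dist}(w_n,\mathcal R)\to0$ with probability $1-o(1)$, for all $w_{n_0}$ in a nonempty open set. Since $\overline H$ is bounded, this set is reached with positive probability, by the argument used for Theorem 1.1. □
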